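# On the polynomial solvability of integer programs whose matrix has the Edmonds-Johnson property

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral matrix $A$ has the Edmonds-Johnson property if one round of Chvátal cuts gives the integer hull of $b\le Ax\le c$, $l\le x\le u$, for all integral $b,c,l,u$. We prove that integer programs over such systems can be solved in polynomial time. Nothing else is assumed about $A$; in particular, it need not be totally half-modular. The proof reduces the separation problem to tangent cones, and shows that the cuts for these cones are governed by regular matroids and by minors of max-flow min-cut matroids.

*Keywords:* Integer programming, strong Chvátal rank, Edmonds-Johnson property, regular matroids, separation

## 1. Introduction

For a rational polyhedron $P\subseteq\mathbb R^n$, let $P_I$ be the convex hull of its integral points. A *Chvátal cut* is an inequality $\alpha x\le\lfloor\beta\rfloor$, where $\alpha$ is integral and $\alpha x\le\beta$ is valid for $P$. These cuts define the *Chvátal closure* $P'$, and $P$ has *Chvátal rank at most 1* if $P'=P_I$. An integral $m\times n$ matrix $A$ has the *Edmonds-Johnson property* (*EJ property*), or *strong Chvátal rank at most 1*, if the polytope defined by

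$$b\le Ax\le c,\qquad l\le x\le u \tag{1}$$

has Chvátal rank at most 1 for all integral $b,c,l,u$.

Strong Chvátal rank 0 means total unimodularity, and integer programming is then linear programming. Chvátal [6] observed that 0/1 programs of bounded rank have a good characterization, and asked whether they can be solved in polynomial time (see also [9]). Del Pia [10] recently showed that the case of rank 1 is already as hard as certain lattice problems. His result assumes rank 1 only for the given polytope. We consider the question when the assumption is made on the matrix.

To our knowledge, polynomial algorithms were known only for particular classes of matrices with the EJ property. These include the matrices of Edmonds and Johnson [14], those of Gerards and Schrijver [16], integral binet matrices [2], and the classes in [7, 13, 12]. All of them are *totally half-modular*: their nonsingular square submatrices have half-integral inverses. Gerards and Schrijver conjectured that two excluded minors characterize the EJ property among totally half-modular matrices. Del Pia, Musitelli and Zambelli [12] proved this for a class arising from bidirected graphs, and optimized over that class by separating odd-cut inequalities. In general the conjecture is false [11], and no characterization is known.

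We show that the algorithmic question can be settled without a characterization.

**Theorem 1.** *There is a polynomial-time algorithm that, given an integral matrix $A$ with the EJ property, integral vectors $b,c,l,u$ and a rational vector $w$, maximizes $wx$ over the integral solutions of (1) or finds that there are none. The number of arithmetic operations, including roundings, can be bounded by a polynomial in $m$ and $n$.*

The algorithm does not test the EJ property. It uses the ellipsoid method, and its exponent is large.

For totally half-modular matrices all relevant cuts are parity cuts. This fails for general matrices with the EJ property: we must also separate cuts modulo 3 and modulo 5, and a violated cut need not come from the constraints tight at a vertex that violates it. The next theorem overcomes the second difficulty. The *tangent cone* of $P$ at a vertex $v$ is the polyhedron $C_v$ defined by the inequalities of $P$ that are tight at $v$.

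**Theorem 2.** *Fix a positive integer $k$. Let $P$ be a rational polytope, given by inequalities, whose vertices lie in $\frac1k\mathbb Z^n$. Suppose that a separation oracle for $(C_v)_I$ is available for every vertex $v$. Then, given a rational $x\in P$, one can in oracle-polynomial time either find an inequality valid for $P_I$ and violated by $x$, or conclude that $x\in P'$.*

Separating $\{0,\frac12\}$-cuts is NP-hard in general [5], so the tangent cones still need a structural analysis. We show that their cuts modulo 2 are circuits in minors of max-flow min-cut matroids. Their cuts modulo 3 come from totally unimodular systems with one congruence. Their cuts modulo 5 involve only two constraints.

The closest precedent for this plan is bimodular integer programming. Veselov and Chirkov [27] reduced it to a tangent cone, and Artmann, Weismantel and Zenklusen [3] solved the conic problem using Seymour's decomposition [23]. Related decomposition algorithms appear in [17, 19, 25], and Section 4 follows their method.

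### 1.1. Families of vectors and minors

It is convenient to treat rows and bounds alike. A finite family $(a_e:e\in E)$ of row vectors in $\mathbb Z^n$ is an *EJ family* if every polyhedron defined by inequalities of the form $\pm a_ex\le h$, with $h\in\mathbb Z$, has Chvátal rank at most 1. The family is *primitive* if the entries of each $a_e$ have greatest common divisor 1.

To *contract* a linearly independent set $Z\subseteq E$, we restrict the other vectors, as linear functions, to the lattice $\{x\in\mathbb Z^n:a_ex=0,\ e\in Z\}$. Contracting a unit vector deletes a coordinate.

For $K\subseteq E$, let $A_K$ be the matrix with rows $a_e$, $e\in K$. Let $M_0(K)$ be the matroid of these rows over $\mathbb R$ and, for a prime $p$, let $M_p(K)$ be their matroid modulo $p$. The ranks are $r_0(K)$ and $r_p(K)$, and $r_0(K)-r_p(K)$ is the *$p$-defect* of $K$. A *$p$-torsion circuit* is a circuit of $M_p(E)$ that is linearly independent over $\mathbb R$. Unless a matroid is specified, independence is over $\mathbb R$.

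Matroid terminology follows [21]. A matroid is *internally 4-connected* if it is 3-connected and has no 3-separation with at least four elements on each side.

Section 2 describes the Chvátal closure in terms of torsion circuits, and Section 3 determines the matroids formed by these circuits. Section 4 solves an optimization problem on such matroids. Theorems 1 and 2 are proved in Section 5.

## 2. Chvátal closure

For an independent set $J\subseteq E$, define

$$\Lambda(J)=A_J\mathbb Z^n,\qquad G(J)=\Big\{f\in(\mathbb R/\mathbb Z)^J:\ \sum_{e\in J}f_ea_e\in\mathbb Z^n\Big\}.$$

The finite group $G(J)$ is the annihilator of $\Lambda(J)$, so it is isomorphic to $\mathbb Z^J/\Lambda(J)$. Its elements of prime order $p$ correspond to the nonzero linear relations modulo $p$ on $J$.

Let $Q=\{x:A_Ex\le h\}$ with $h$ integral, and write $s_e(x)=h_e-a_ex$. By linear programming duality, $Q'$ consists of the points of $Q$ that satisfy

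$$\sum_{e\in J}f_es_e(x)\ \ge\ \operatorname{frac}\Big(\sum_{e\in J}f_eh_e\Big) \tag{2}$$

for all independent $J$ and all $f\in G(J)$. Here $f$ is represented in $[0,1)^J$, and frac denotes the fractional part.

**Lemma 3.** *If $A$ has the EJ property, then its rows and the unit vectors form an EJ family. EJ families are closed under deleting, repeating and negating vectors, dividing a vector by a common divisor of its entries, and contraction.*

*Proof.* Let $Q$ be defined by (1) with some inequalities omitted, and let $x\in Q'$. Restore the missing inequalities with a large integral right-hand side $R$, obtaining $Q_R$. There are finitely many multiplier vectors $f$ in (2). For large $R$, every cut (2) that uses a restored inequality has left-hand side at least 1 at $x$. Thus $x\in Q_R'=(Q_R)_I\subseteq Q_I$.

For contraction, impose the equations $a_ex=0$, $e\in Z$. Every integral linear function on the resulting lattice extends to $\mathbb Z^n$, so the Chvátal closure can be computed in either lattice. The other operations are immediate. □

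Call a subgroup of $(\mathbb R/\mathbb Z)^k$ *admissible* if it equals $G(J)$ for an independent set $J$ in some EJ family. Every orthant with apex in $\mathbb Z^J$ then has Chvátal rank at most 1 with respect to the lattice $\Lambda(J)$.

For $J'\subseteq J$, the elements of $G(J)$ supported on $J'$ form $G(J')$. The projection of $G(J)$ onto $J'$ is the group of $J'$ after contracting $J\setminus J'$. Both groups are therefore admissible.

**Lemma 4.** *An admissible group $H\subseteq(\mathbb R/\mathbb Z)^2$ satisfies one of the following.*

- *(a) $H$ is the product of its two coordinate projections;*
- *(b) one of the coordinate projections of $H$ has order 2;*
- *(c) $H$ is generated by $(\frac13,\pm\frac13)$ or by $(\frac15,\pm\frac25)$.*

*Proof.* Let $\Lambda\subseteq\mathbb Z^2$ be the corresponding lattice. A nonzero $q\in\Lambda$ is *minimal* if the axis-parallel rectangle with opposite corners $0$ and $q$ contains no other point of $\Lambda$.

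**4.1.** *Every minimal vector has a coordinate of absolute value at most 1.*

Otherwise, after changing signs, some $q=(\alpha,-\beta)$ with $\alpha,\beta\ge2$ is minimal. The function $\ell(s)=(\beta s_1+\alpha s_2)/\det\Lambda$ maps $\Lambda$ onto $\mathbb Z$. The lattice points with $\ell=-1$ form a set $r+\mathbb Zq$, where we choose $-\alpha\le r_1\le-1$. The point $r'=r+q$ has $0\le r'_1<\alpha$, and hence $r_2'<0$. By minimality, $r'_2\le-\beta-1$.

Let $z=(r_1+1,r'_2+1)$. The orthant $z+\mathbb R^2_+$ contains $0$ and $q$, but no point of $r+\mathbb Zq$. It contains no lattice point with $\ell\le-2$ either. Indeed, a unimodular triangulation of the triangle formed by such a point, $0$ and $q$ would have a vertex with $\ell=-1$.

So $\ell\ge0$ defines a facet of the integer hull of the orthant. However,

$$\ell(z)=-1+(\alpha+\beta-\alpha\beta)/\det\Lambda\le-1,$$

so this facet is not a Chvátal cut, a contradiction. ⋄

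Write $\Lambda=\{(k_1x,k_2y):x,y\in\mathbb Z,\ y\equiv jx \pmod D\}$, where $k_1,k_2,D\ge1$ and $\gcd(j,D)=1$. If $D=1$, then (a) holds. Otherwise take $0<j<D$. The vectors $(k_1,k_2j)$ and $(k_1,k_2(j-D))$ are minimal. By 4.1, $k_1\ge2$ implies $k_2=1$ and $D=2$, and the same holds with the coordinates exchanged. Thus $D=2$ gives (b), while $D\ge3$ gives $k_1=k_2=1$.

In the last case we may assume $j<D/2$, by changing a sign. Then $(2,2j-D)$ is minimal, so $D=2j+1$. If $j\ge2$, then $(3,j-1)$ is minimal, so $j=2$. Hence (c) holds. □

**Lemma 5.** *Every primitive EJ family has the following properties.*

- *(i) For every independent $J$, the exponent of $G(J)$ divides 30.*
- *(ii) If $X$ is a $p$-torsion circuit, then $|G(X)|=p$. If $p=5$, then $|X|=2$.*
- *(iii) Let $X$ be a $p$-torsion circuit with $p$ odd, and let $X'\ne X$ be a torsion circuit, for any prime, that meets $X$. Then $X\cup X'$ is dependent.*

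*Proof.* By primitivity, every nonzero element of a group $G(J)$ has at least two nonzero coordinates.

(i) Let $q$ be a power of a prime $p$. Let $X$ be a minimal independent set such that $G(X)$ has an element $f$ of order $q$. Since $(q/p)f\ne0$, at least two coordinates of $f$ have order $q$.

For any two such coordinates $i,j$, the projection of $G(X)$ onto $\{i,j\}$ is not a product. Otherwise some element of $G(X\setminus\{i\})$ would have $j$-th coordinate $f_j$, contradicting minimality. Lemma 4 now gives $q\in\{2,3,5\}$.

(ii) The preceding argument applies with $q=p$ to every pair $i,j\in X$. Suppose $G(X)$ has an element of another prime order $p'$, and let $i,j$ be two of its nonzero coordinates. Both coordinate projections then have order divisible by $pp'$, contradicting Lemma 4. Thus $|G(X)|=p$. If $p=5$, then $f_i=\pm2f_j$ for all $i\ne j$, which is impossible for three coordinates.

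It follows that a torsion circuit determines its prime and contains no other torsion circuit.

(iii) Choose a counterexample with $Y=X\cup X'$ smallest. Let $p'$ be the prime of $X'$, and let $f,f'$ generate $G(X),G(X')$.

We may assume $p'=p$. To see this, suppose $p'\neq p$ and take $i\in X\cap X'$, $j\in X\setminus X'$. The projections of $G(Y)$ onto $i$ and onto $j$ have orders divisible by $pp'$ and by $p$. By Lemma 4, the projection onto $\{i,j\}$ is a product. So some element of order $p$ vanishes at $i$ but not at $j$. Its support contains a $p$-torsion circuit through $j$, which can replace $X'$.

Now choose $i\in X\cap X'$, $j\in X\setminus X'$ and $k\in X'\setminus X$. The $p$-part of $G(Y)$ is generated by $f$ and $f'$. Otherwise $Y\setminus\{j,k\}$ would contain a $p$-torsion circuit. This circuit would meet $X$, since $Y\setminus X\subsetneq X'$, and would give a smaller counterexample.

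Let $H$ be the projection of $G(Y)$ onto $\{i,j,k\}$. Its $p$-part is the annihilator of $\mathbb Z\gamma+p\mathbb Z^3$, for some $\gamma$ with no entry divisible by $p$. For each pair of coordinates, the subgroup of $H$ supported on that pair has a $p$-part that is not a product. So this subgroup is of type (c) and has order $p$.

Consequently, an element of $H$ of prime order other than $p$ has three nonzero coordinates. But the projection of $H$ onto $\{i,j\}$ contains $\mathbb Z_p\times\mathbb Z_p$, so it is a product. Given such an element, we would then find another of the same order that vanishes at $j$. Hence $H$ equals its $p$-part.

If $p=5$, two entries of $\gamma$ agree up to sign modulo 5. The subgroup supported on these two coordinates is generated by $(\frac15,\pm\frac15)$, contradicting Lemma 4.

If $p=3$, we may assume $\gamma=(1,1,1)$. Consider $\mathbb R^3_+$ with the translated lattice $(0,1,2)+\mathbb Z\gamma+3\mathbb Z^3$. The coordinates of a lattice point are distinct modulo 3, so $s_1+s_2+s_3\ge3$ is valid for the integer hull. On the other hand, the coordinates of a nonzero $f\in H$ sum to at least 1, and the right-hand side of (2) is at most $\frac23$. So $(\frac23,\frac23,\frac23)$ lies in the Chvátal closure, and $H$ is not admissible. □

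**Corollary 6.** *Let $(a_e:e\in E)$ be a primitive EJ family, let $h$ be integral, and let $Q=\{x:A_Ex\le h\}$. The vertices of $Q$ lie in $\frac1{30}\mathbb Z^n$. Moreover, $Q_I$ is defined by $A_Ex\le h$ and the cuts (2) in which $J$ is a $p$-torsion circuit, $p\in\{2,3,5\}$.*

*Proof.* If $A_J$ is square and nonsingular, the rows of $A_J^{-1}$ belong to $G(J)$ modulo 1. This gives the first statement.

A binary cycle is a disjoint union of circuits. Together with Lemma 5, this shows that every $f\in G(J)$ is a sum of elements supported on pairwise disjoint torsion circuits. Since the fractional part is subadditive, their cuts imply the cut of $f$. □

Cuts modulo 3 are needed for a large class of matrices.

**Example 7.** Let $A$ be obtained from a totally unimodular matrix by multiplying the column of one variable $y$ by 3. Then $A$ has the EJ property.

Indeed, the slices $y=k$, $k\in\mathbb Z$, of the polytope $P$ defined by (1) are integral. Hence $P_I$ is the intersection, over $k\in\mathbb Z$, of the sets $\operatorname{conv}\{x\in P:y\le k\text{ or }y\ge k+1\}$. By [1], each of these is obtained from $P$ by adding the intersection cuts of the basic solutions with $k<y<k+1$. For such a basis, total unimodularity gives $3y=d+S^+-S^-$, where $d\in\{3k+1,3k+2\}$ and $S^+,S^-$ are sums of slacks over disjoint sets. If $d=3k+1$, the intersection cut is $S^++2S^-\ge2$. This is (2) with multipliers $\frac13$ and $\frac23$. The other case is symmetric.

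## 3. Structure of the tangent cones

Throughout this section, $(a_e:e\in E)$ is a primitive EJ family. For $K\subseteq E$, let $W(K)=A_K\mathbb R^n$, and let $h\in W(K)\cap\mathbb Z^K$. This is the form of the right-hand side of a tangent cone.

A *cycle* of $M_p(K)$ is a vector $\gamma\in\mathbb F_p^K$ with $\gamma A_K\equiv0$. It is *unbalanced* if $\gamma h\not\equiv0\pmod p$, and we use the same word for circuits. An unbalanced circuit exists exactly when $h$ is not in the column space of $A_K$ modulo $p$. That space has dimension $r_p(K)$, while the reduction of $W(K)\cap\mathbb Z^K$ has dimension $r_0(K)$. So some $h$ admits an unbalanced circuit if and only if the $p$-defect of $K$ is positive.

We call $(K,h)$ a *$p$-block* if $M_p(K)$ is connected and has an unbalanced circuit. Its *lift* $N$ is the matroid over $\mathbb F_p$ of the vectors $(a_e,h_e)$, $e\in K$, together with $g=(0,1)$. We use three immediate facts.

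- $N/g=M_p(K)$, and $N$ is connected.
- The circuits of $N$ through $g$ are the sets $X\cup\{g\}$ with $X$ an unbalanced circuit.
- A subset of $K$ that is independent in $N$ is independent over $\mathbb R$, because $h\in W(K)$. In particular, unbalanced circuits are torsion circuits.

**Lemma 8.** *Let $(K,h)$ be a $p$-block with lift $N$.*

- *(i) If $D\subseteq K$ is nonempty and independent in $N$, then some unbalanced circuit $X$ meets $D$ and has $X\cup D$ independent in $N$.*
- *(ii) For every independent $J\subseteq K$, the group $G(J)$ is an elementary abelian $p$-group.*

*Proof.* (i) Among the circuits $C$ of $N$ that contain $g$ and meet $D$, choose one with $|C\setminus D|$ smallest. Let $X=C\setminus\{g\}$. Suppose that $X\cup D$ contains a circuit $C'$ of $N$, and take $e\in C'\setminus D$. Circuit elimination gives a circuit $C''\subseteq(C\cup C')\setminus\{e\}$ through $g$. Since $C''\not\subseteq C$, it meets $D$. This contradicts the choice of $C$.

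(ii) By Lemma 5(i), it suffices to exclude a $q$-torsion circuit $D\subseteq K$ with $q\ne p$. Such a set is independent modulo $p$, by Lemma 5(ii), and hence independent in $N$. One of $p,q$ is odd, so (i) contradicts Lemma 5(iii). □

**Lemma 9.** *Let $(K,h)$ be a 3-block and let $\gamma$ be an unbalanced cycle. Then $W(K)$ is the kernel of a totally unimodular matrix, and*

$$A_K\mathbb Z^n=\{s\in W(K)\cap\mathbb Z^K:\ \gamma s\equiv0\pmod 3\}.$$

*Proof.* Call a family *unimodular* if the linear relation on each of its circuits can be scaled to have coefficients $\pm1$.

**9.1.** *The family $(a_e:e\in K)$ is unimodular.*

By Lemma 8(ii), $M_0(K)=M_2(K)$. This matroid is binary and representable over $\mathbb R$, so it is regular. Its real representation is unique up to linear transformations and scaling [21, Section 6.6]. Hence there are $t_e>0$ such that the vectors $\tilde a_e=t_ea_e$ form a unimodular family. Normalize so that the smallest $t_e$ in each component of $M_0(K)$ is 1.

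Let $\lambda$ be the primitive integral relation among the $a_e$ on a circuit $C$. For $e\in C$, the vector $(\lambda_j/\lambda_e)_{j\in C\setminus\{e\}}$ has order $|\lambda_e|$ in $G(C\setminus\{e\})$. So $|\lambda_e|\in\{1,3\}$. These absolute values are proportional to the $t_e$, and any two elements of a component lie in a common circuit. Therefore every $t_e$ is 1 or 3.

Suppose that a component $L$ contains elements $e_0,e_1$ with $t_{e_0}=1$ and $t_{e_1}=3$. By Lemma 8(i), $e_1$ belongs to a 3-torsion circuit $X\subseteq K$. Choose signs $\varepsilon_e$ such that $z=\frac13\sum_{e\in X}\varepsilon_ea_e$ is integral, and put

$$y=\sum_{e\in X\cap L,\ t_e=3}\varepsilon_e\tilde a_e .$$

Reduce modulo 3 the lattice generated by the $\tilde a_e$, $e\in L$. By unimodularity these vectors still represent $M_0(L)$, and $y$ is nonzero because $X$ is independent. Extending this connected ternary matroid by $y$ gives a connected matroid, which has a circuit through $y$ and $e_0$.

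Extend that circuit, with $y$ removed, to a basis $B$ of $M_0(K)$. In the basis $(\tilde a_e:e\in B)$, the $e_0$-coordinate of $y$ is an integer not divisible by 3. The component of $z$ in the span of $L$ is

$$\tfrac19y+\tfrac13\sum_{e\in X\cap L,\ t_e=1}\varepsilon_e\tilde a_e .$$

Since $\tilde a_{e_0}=a_{e_0}$, the $e_0$-coordinate of $z$ in the basis $(a_e:e\in B)$ has denominator 9. This contradicts Lemma 5(i). ⋄

By 9.1, $W(K)$ is the kernel of a totally unimodular matrix, and $W(K)\cap\mathbb Z^K$ projects bijectively onto $\mathbb Z^B$ for every basis $B$. Hence $(W(K)\cap\mathbb Z^K)/A_K\mathbb Z^n$ is isomorphic to $G(B)$. It is therefore elementary abelian, of order $3^k$, where $k\geq1$ is the 3-defect of $K$. It remains to show that $k=1$.

Suppose $k\ge2$, and let $X$ be an unbalanced circuit. The condition that $X$ be balanced is one linear equation on the right-hand side modulo 3. Since $r_0(K)-1>r_3(K)$, there is a 3-block $(K,h')$ in which $X$ is balanced. Then $X$ is a circuit of the lift $N'$ of this block.

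Take $d\in X$ and apply Lemma 8(i) to $X\setminus\{d\}$. We obtain a torsion circuit $X'\ne X$ meeting $X$ such that $X$ is the only circuit of $N'$ in $X\cup X'$. By Lemma 5(iii) and 9.1, $X\cup X'$ supports a nonzero real relation with coefficients $0,\pm1$. This relation also holds among the vectors $(a_e,h'_e)$ modulo 3, so its support is $X$. But $X$ is independent over $\mathbb R$, a contradiction. □

For 2-blocks we use the following theorem.

**Theorem 10** (Tseng and Truemper [26]; see also [4]). *Let $N$ be an internally 4-connected binary matroid with an element that belongs to no $F_7^*$ minor. Then $N$ is regular or isomorphic to $F_7$.*

We need a version that also covers minors avoiding the special element. Call a binary matroid *tame* if each of its internally 4-connected minors is regular or has at most 28 elements. Minors of tame matroids are tame.

**Lemma 11.** *If a connected binary matroid $N$ has an element $g$ that belongs to no $F_7^*$ minor, then $N$ is tame.*

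*Proof.* Suppose $N_0$ is an internally 4-connected nonregular minor with more than 28 elements. By Theorem 10, $g\notin E(N_0)$. For every element outside a connected minor of a connected matroid, deletion or contraction preserves both connectivity and the minor [21, Section 4.3]. So $N$ has a connected minor $N_1$ with $N_1\setminus g=N_0$ or $N_1/g=N_0$. We use only the following self-dual consequence of Theorem 10:

$$\text{every internally 4-connected minor of }N_1\text{ containing }g\text{ is regular or has 7 elements.}\tag{3}$$

We may therefore assume $N_1\setminus g=N_0$. Regard $N_0$ as a spanning set of vectors in a binary space, and $g$ as a nonzero vector of that space. By (3), $g\notin N_0$. Write $\langle X\rangle$ for the span of $X$.

For a triad $T=\{a,b,c\}$ of $N_0$, let $\varphi_T$ be the linear function that is 1 on $T$ and 0 on $N_0\setminus T$. Put $\Gamma(T)=\{a+b,a+c,b+c\}$. As $N_0$ is 3-connected, $\Gamma(T)\subseteq\langle N_0\setminus T\rangle$. Internal 4-connectivity implies that $\Gamma(T)\cap N_0=\emptyset$, and that disjoint triads have distinct sets $\Gamma(T)$. Also $g\ne a+b+c$. Otherwise $x\mapsto x+\varphi_T(x)(a+b)$ would map $N_0$ isomorphically onto $N_1\setminus c$, contrary to (3).

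Choose pairwise disjoint triads $T_1,\dots,T_k$, with $k\ge0$ largest, such that

$$Q=\Big(N_0\setminus\bigcup_iT_i\Big)\cup\bigcup_i\Gamma(T_i)$$

spans $g$, and $Q\cup\{g\}$ is isomorphic to a minor of $N_1$ by a map fixing $g$. The choice $k=0$ is allowed.

We recover $N_0$ from $Q$ by gluing a copy of $M(K_4)$ along each triangle $\Gamma(T_i)$ and deleting elements. These operations preserve regularity [21, Section 11.4], so $Q$ is not regular. If $|Q|\le7$, then $Q$ has at most seven triangles and $|N_0|\le28$. Thus $|Q|\ge8$.

By (3), $Q\cup\{g\}$ has a partition $(X,Y)$ with $\lambda=\dim(\langle X\rangle\cap\langle Y\rangle)\le2$ and $|X|,|Y|\ge2^\lambda$. Neither side spans the other, since the intersection of the spans has only $2^\lambda-1$ nonzero vectors.

Assign each $T_i$ to a side that spans $\Gamma(T_i)$. Adding the triads to $X\cap N_0$ and $Y\cap N_0$ accordingly gives a partition $(X',Y')$ of $N_0$. Let $X_0,Y_0$ be obtained from $X',Y'$ by replacing each $T_i$ by $\Gamma(T_i)$. Then $X_0\cup Y_0=Q$. Every $\varphi_{T_i}$ vanishes on $\langle X'\rangle\cap\langle Y'\rangle$, so

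$$\langle X'\rangle\cap\langle Y'\rangle=\langle X_0\rangle\cap\langle Y_0\rangle\subseteq\langle X\rangle\cap\langle Y\rangle. \tag{4}$$

Since $N_0$ is internally 4-connected, we may assume $|X'|\le3$. As $Y$ does not span $Q$, we have $X_0\not\subseteq\langle Y_0\rangle$, and (4) gives $X_0\not\subseteq\langle Y'\rangle$. Hence $X'$ is not one of the $T_i$, and $X'=X_0$ contains a cocircuit of $N_0$. So $X'$ is a further triad $T=\{a,b,c\}$, and $T\subseteq X$.

By (4), $\Gamma(T)\subseteq\langle Y_0\rangle$, so $\langle Y_0\rangle$ is a hyperplane of $\langle Q\rangle$. It follows that $\langle Y\rangle=\langle Y_0\rangle$, $\langle X\rangle=\langle T\rangle$ and $\lambda=2$. Thus $|X|\ge4$. Neither $g$ nor any point of $Y_0$ equals $a+b+c$, so $X\setminus T\subseteq\Gamma(T)$. In particular $g\in\langle Y_0\rangle$, and we may assume $a+b\in X$.

Contracting $c$ in $Q\cup\{g\}$ now replaces $a,b$ by $a+c,b+c$ and fixes $Y_0\cup\{g\}$. Thus $T$ can be added to $T_1,\dots,T_k$, a contradiction. □

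**Lemma 12.** *Suppose the family contains all unit vectors. If $(K,h)$ is a 2-block, then $M_2(K)$ is tame.*

*Proof.* Choose $r_2(K)$ columns of $A_K$ that are independent modulo 2, and one more column that is independent of them over $\mathbb R$. Delete the other columns by contracting unit vectors. Then divide each row by the greatest common divisor of its entries, which is odd. The matroid $M_2(K)$ is unchanged. So we may assume $r_0(K)=n=r_2(K)+1$, and choose a new $h$ for which $(K,h)$ is a 2-block. Its lift $N$ has rank $n$.

By Lemma 11, it suffices to show that $g$ is in no $F_7^*$ minor of $N$. Suppose it is. Obtain the minor by contracting an independent set $Z$ of size $n-4$ and deleting elements. Since $g$ is not a loop of the minor, $Z$ is independent modulo 2.

Contract $Z$ in the family, keep the six elements of the minor other than $g$, and again divide by odd common divisors. We obtain a primitive EJ family of six vectors in $\mathbb Z^4$, whose matroid modulo 2 is $F_7^*/g=M(K_4)$. Denote them by $a_{ij}$, $0\le i<j\le3$.

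A triangle of $K_4$ together with one further edge is independent in $F_7^*$, and hence over $\mathbb R$. So the six vectors have positive 2-defect. By Lemma 8(ii), all their groups $G(J)$ are elementary abelian 2-groups. In particular, a basis that has rank 3 modulo 2 has determinant $\pm2$.

The vectors $a_{01},a_{02},a_{03}$ are independent modulo 2, so their group is trivial. After a unimodular change of variables they are the first three unit vectors. The fourth coordinate of each of $a_{12},a_{13},a_{23}$ is then $\pm2$, and we may take it to be 2.

Fix $\ell\in\{1,2,3\}$. Two of the $\ell$-th coordinates of $a_{12},a_{13},a_{23}$ are odd and one is even. If two of them, $\alpha$ and $\beta$, are different, the corresponding vectors and the $a_{0j}$ with $j\ne\ell$ form a basis of determinant $\pm2(\alpha-\beta)$. This basis has rank 3 modulo 2, so $|\alpha-\beta|=1$. Thus the two odd entries are equal, and the even entry differs from them by 1.

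Add a multiple of column 4 to column $\ell$, and negate column $\ell$ if necessary, so that these entries become $1,1,0$. After doing this for each $\ell$, the six linear functions are, up to sign,

$$x_i\quad(1\le i\le3),\qquad x_i+x_j+2x_4\quad(1\le i<j\le3).$$

The last three form the excluded minor $A_4$ of Gerards and Schrijver (see [12]). The unimodular substitution $x_i=\pi_0+\pi_i$, $x_4=-\pi_0$ turns the six functions into $\pi_i+\pi_j$, $0\le i<j\le3$.

The integral solutions of the six inequalities $\pi_i+\pi_j\le1$ satisfy $\sum_i\pi_i\le1$. The only cuts (2) are the triangle inequalities, and these hold at $(\frac13,\frac13,\frac13,\frac13)$. So the six vectors are not an EJ family, a contradiction. □

## 4. Labelled circuits

We treat the problems for 2-blocks and 3-blocks together. Let $p\in\{2,3\}$. A *ground set* is a finite set $U$ of nonzero vectors of one of two kinds.

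- *Binary:* $U\subseteq\mathbb F_2^d$ and $p=2$.
- *Unimodular:* $U$ consists of the nonzero columns of a totally unimodular matrix and their negatives.

Let $M(U)$ be its matroid, with one element for each pair $\pm t$. A *move* consists of a vector in $U\cup\{0\}$, a label in $\mathbb Z_p$ and a nonnegative rational cost. The vector, label and cost of a multiset of moves are the corresponding sums. Given a list of moves, $\mu(t,\beta)$ is the least cost of a multiset with vector $t$ and label $\beta$, or $\infty$ if there is none.

**Lemma 13.** *If $M(U)$ is tame, in particular if $U$ is unimodular, then $\mu(0,\beta)$ and a multiset attaining it, if there is one, can be computed in polynomial time.*

We use the following standard facts on regular matroids; see [23], [21] and [22, Chapters 19 and 20].

- An internally 4-connected regular matroid is graphic, cographic or isomorphic to $R_{10}$.
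- In polynomial time, one can recognize and represent graphic and cographic matroids, and find a separation that violates internal 4-connectivity.
- Let $(X,Y)$ be such a separation, of least order, in a simple binary matroid. Let $\Gamma$ be the set of the 0, 1 or 3 nonzero vectors in $\langle X\rangle\cap\langle Y\rangle$. Then $X\cup\Gamma$ and $Y\cup\Gamma$ are isomorphic to proper minors. If both are regular, so is $X\cup Y\cup\Gamma$.
- A totally unimodular signing of a regular matroid is unique up to linear transformations and signs, and can be found in polynomial time.

We also use a theorem of Nägele, Sudakov and Zenklusen [20, Theorem 1.1]. For a fixed prime $p$, a submodular function can be minimized in polynomial time over those members of a lattice family whose cardinality has a prescribed residue modulo $p$.

*Proof of Lemma 13.* We solve a more general problem. A *root* $\Delta\subseteq U$ is empty, an element or a triangle of $M(U)$, taken with both signs. We compute $\mu(t,\beta)$ for all $t\in\Delta\cup\{0\}$ and all $\beta$.

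A multiset of vectors with sum zero can be partitioned into matroid circuits with sum zero. In the unimodular case this is conformal decomposition, and none of these circuits contains the same vector twice. Among any $p$ such circuits, a nonempty subfamily has label zero. Hence some optimal multiset, with $-t$ appended if $t\ne0$, consists of at most one circuit through $-t$ and at most $p-1$ other circuits.

**13.1.** *The problem is polynomial if $M(U)$ is graphic, is cographic, or has at most 28 elements.*

In the last case, keep the cheapest move for each vector and label, and enumerate.

In the other cases we may assume that $U$ is unimodular. Indeed, a binary regular ground set can be signed, with both signs allowed for each move. Every binary circuit lifts to a signed circuit, so the values of $\mu$ do not change.

If $M(U)$ is graphic, the moves are the arcs of a digraph. We need one walk between the ends of $t$ and at most $p-1$ closed walks. Cheapest walks of each label are shortest paths in the product of the digraph with $\mathbb Z_p$.

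If $M(U)$ is cographic, the linear relations among the moves and $-t$ are the tensions of a digraph that has them as arcs. Circuits with sum zero are directed cuts $\delta^+(S)$ with $\delta^-(S)=\emptyset$. These sets $S$ form a lattice family. This remains true if the arc $-t$ is required to be in the cut, or required not to be in it.

On these families, both the cost and the label of $\delta^+(S)$ are sums of node weights over $S$. Replace each node by between 1 and $p$ inseparable copies, according to its weight modulo $p$. The label then becomes a cardinality modulo $p$. By [20] we find the cheapest cuts of each label, and we combine at most $p$ of them. ⋄

If 13.1 does not apply, then $M(U)$ is not internally 4-connected, because it is tame. Take $(X,Y)$ and $\Gamma$ as above. In the unimodular case, sign $\Gamma$ so that $U\cup\Gamma$ is unimodular, and include both signs.

Name the sides so that $Y$ spans $\Delta$. This is possible because two elements of a triangle lie on the same side. Then $\Delta\subseteq Y\cup\Gamma$.

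First solve the problem on $X\cup\Gamma$ with root $\Gamma$, using only the moves whose vectors lie in $X$. Call the resulting values $\mu_X$. Then solve the problem on $Y\cup\Gamma$ with root $\Delta$. Here we use the remaining moves, together with one new move of vector $t$, label $\beta$ and cost $\mu_X(t,\beta)$ for each finite value with $t\in\Gamma\cup\{0\}$.

**13.2.** *The second problem has the same values as the original one.*

Expanding the new moves turns a solution of the second problem into an original solution of the same cost.

Conversely, let $F$ be the multiset of moves in $X$ used by an original solution. Its vector $z$ lies in $\langle X\rangle\cap\langle Y\rangle$. It suffices to partition $F$ into parts whose vectors lie in $\Gamma\cup\{0\}$. In the binary case $F$ itself will do.

In the unimodular case, $z$ is an integral combination of $\Gamma$. If $\Gamma$ is a triangle, we can write $z=j_1t_1+j_2t_2$, where $j_1,j_2$ are nonnegative integers and $t_1,t_2,t_1+t_2\in\Gamma$. Append $j_1$ copies of $-t_1$ and $j_2$ copies of $-t_2$ to $F$, and partition the result into circuits with sum zero. The moves of $F$ in any one circuit sum to $0$, $t_1$, $t_2$ or $t_1+t_2$, as required. If $\Gamma$ has rank at most 1, the same argument applies with at most one vector $t_1$. ⋄

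Both subproblems are tame. If $M(U)$ has $\nu$ elements, their sizes satisfy $\nu_1,\nu_2\le\nu-1$ and $\nu_1+\nu_2\le\nu+6$. By induction there are at most $\max\{0,\nu-7\}$ splitting steps. Each application of 13.1 increases the largest cost by at most a polynomial factor. Hence all costs, and all multiplicities written in binary, have polynomial size. □

## 5. Proof of Theorems 1 and 2

We use the equivalence of separation and optimization for well-described polyhedra [18, Theorem 6.4.9]. We also use the algorithmic Carathéodory theorem [18, Theorem 6.5.11]. Applied to a cross-section of the homogenization, it writes a point of a pointed polyhedron as a convex combination of vertices plus a nonnegative combination of extreme rays, with at most $n+1$ terms.

*Proof of Theorem 2.* Write $x$ as a convex combination of at most $n+1$ vertices of $P$, and let $V_1$ be the set of these vertices. For $i=1,\dots,k-1$, construct $V_{i+1}$ by processing each $v\in V_i$ as follows.

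1. Test whether $x\in(C_v)_I$. If not, return the separating inequality, which is valid for $P_I$.
2. Otherwise write $x$ as a convex combination of vertices $z_j$ of $(C_v)_I$ plus a nonnegative combination of rays $\rho_j$, with at most $n+1$ terms. The $z_j$ are integral.
3. Each direction $d$ among the $z_j-v$ and the $\rho_j$ is feasible for $P$ at $v$. Choose $\epsilon>0$ of polynomial size with $v+\epsilon d\in P$. Write this point as a convex combination of at most $n+1$ vertices of $P$, and put them in $V_{i+1}$.

We have $|V_i|\le(n+1)^{2i-1}$, so the procedure is polynomial for fixed $k$. We show that $x\in P'$ if no inequality is returned.

Suppose instead that $\alpha x>\delta$, where $\alpha$ is integral and $\delta=\lfloor\max_{y\in P}\alpha y\rfloor$. We claim that each $V_i$ contains a vertex $v$ with $\alpha v\ge\delta+i/k$. This holds for $i=1$, since vertices are $\frac1k$-integral.

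Let $v\in V_i$ be such a vertex, with $i<k$, and consider the decomposition in step 2. Since $\alpha x>\delta$, either some $\alpha\rho_j$ is positive or some $\alpha z_j$ exceeds $\delta$. In the second case integrality gives $\alpha z_j\ge\delta+1>\alpha v$. In both cases, one of the directions $d$ in step 3 has $\alpha d>0$. Hence some $v'\in V_{i+1}$ has $\alpha v'>\alpha v$, and so $\alpha v'\ge\alpha v+1/k$. This proves the claim.

For $i=k$ we obtain a vertex $v$ of $P$ with $\alpha v\ge\delta+1$, a contradiction. □

*Proof of Theorem 1.* Check and remove the zero rows of $A$. Divide every other row by the greatest common divisor of its entries, and round its bounds inward. This does not change the integral solutions. Let $P$ be the resulting polytope. By Lemma 3, the normals of its inequalities form a primitive EJ family that contains the unit vectors. So $P'=P_I$, and by Corollary 6 the vertices of $P$ are $\frac1{30}$-integral.

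Let $v$ be a vertex of $P$, and write $C_v=\{x:A_Tx\le h\}$, where $h=A_Tv$.

**Claim 1.** *Let $K\subseteq T$ be such that $(K,h_K)$ is a 3-block, and let $C_K=\{x:A_Kx\le h_K\}$. The separation problem for $(C_K)_I$ can be solved in polynomial time.*

It suffices to optimize over $(C_K)_I$. By Lemma 9, we can write $W(K)=\ker R$ with $R$ totally unimodular; such a matrix is obtained by expressing the rows of $A_K$ in a basis. The same lemma shows that the slack vectors of the integral points of $C_K$ are exactly the solutions of

$$Rs=0,\qquad\gamma s\equiv\gamma h_K\pmod3,\qquad s\in\mathbb Z_+^K, \tag{5}$$

where $\gamma$ is any unbalanced cycle.

An objective that is bounded above on $C_K$ has the form $yA_Kx$ with $y\ge0$. Maximizing it amounts to minimizing $ys$ subject to (5). Lemma 13 does this, using for each $e\in K$ a move whose vector is the $e$-th column of $R$, with label $\gamma_e$ and cost $y_e$. An integral point is recovered from $s$ by solving a system of linear Diophantine equations.

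Taking $y=0$ decides whether $(C_K)_I$ is empty. If it is not, its recession cone is that of $C_K$, so linear programming handles the unbounded objectives. ⋄

**Claim 2.** *The separation problem for $(C_v)_I$ can be solved in polynomial time.*

First check that the given point $x$ lies in $C_v$. By Corollary 6, it remains to check the cuts (2) of the torsion circuits. Balanced circuits give trivial cuts. Each unbalanced $p$-torsion circuit lies in a component of $M_p(T)$ that forms a $p$-block with $h$, and these components are found by Gaussian elimination.

For $p=5$, the circuits have two elements by Lemma 5(ii), and we enumerate them.

For $p=3$, apply Claim 1 to each such component $K$. Every inequality returned is valid for $(C_v)_I$. If none is returned, then $x$ satisfies all cuts supported on $K$.

For $p=2$, the cuts are $\sum_{e\in D}s_e(x)\ge1$, and they are valid for the support $D$ of any unbalanced cycle. For each such component $K$, the matroid $M_2(K)$ is tame by Lemma 12. Apply Lemma 13 to the moves with vector $a_e\bmod2$, label $h_e\bmod2$ and cost $s_e(x)$, for $e\in K$. A cut supported on $K$ is violated if and only if $\mu(0,1)<1$. In that case, an optimal multiset reduced modulo 2 gives one. ⋄

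By Claim 2 and Theorem 2 with $k=30$, we can separate over $P'=P_I$ in polynomial time. We can therefore find an optimal vertex of $P_I$, or conclude that $P_I$ is empty, in polynomial time.

It remains to bound the number of arithmetic operations. Let $a$ be a primitive row with $a_j\ne0$. Together with the unit vectors other than the $j$-th, it has a cyclic group of order $|a_j|$. So $a_j$ divides 30, by Lemma 5(i). In particular, the greatest common divisor of an original row is among eight candidates determined by any one of its nonzero entries. Also, the largest absolute value $\Theta$ of a subdeterminant of the reduced matrix is at most $(30n)^n$.

Solve the linear relaxation by the algorithm of Tardos [24], and stop if it is infeasible. Otherwise let $x^*$ be an optimal solution. By [8], if the integer program is feasible, it has an optimal solution within $\ell_\infty$-distance $n\Theta$ of $x^*$. Translate by $\lfloor x^*\rfloor$, restrict the variables to $[-n(30n)^n-1,\ n(30n)^n+1]$, and truncate the row bounds that become redundant. All bounds remain integral and now have size polynomial in $n$.

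Finally, the algorithm of Frank and Tardos [15] replaces $w$ by a vector of size polynomial in $n$ that induces the same order on the integral points of this box. The resulting instance has the same matrix and has size polynomial in $m$ and $n$. Applying the algorithm above to it completes the proof. □

## References

[1] K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. *Mathematical Programming*, 102:457–493, 2005.

[2] G. Appa, B. Kotnyek, K. Papalamprou, and L. Pitsoulis. Optimization with binet matrices. *Operations Research Letters*, 35:345–352, 2007.

[3] S. Artmann, R. Weismantel, and R. Zenklusen. A strongly polynomial algorithm for bimodular integer linear programming. In *Proceedings of STOC 2017*, pages 1206–1219.

[4] R.E. Bixby and A. Rajan. A short proof of the Truemper-Tseng theorem on max-flow min-cut matroids. *Linear Algebra and its Applications*, 114/115:277–292, 1989.

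[5] A. Caprara and M. Fischetti. $\{0,\frac12\}$-Chvátal-Gomory cuts. *Mathematical Programming*, 74:221–235, 1996.

[6] V. Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4:305–337, 1973.

[7] M. Conforti, A.M.H. Gerards, and G. Zambelli. Mixed-integer vertex covers on bipartite graphs. In *Proceedings of IPCO 2007*, pages 324–336.

[8] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[9] G. Cornuéjols, D. Lee, and Y. Li. On the rational polytopes with Chvátal rank 1. *Mathematical Programming*, 179:21–46, 2020.

[10] A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

[11] A. Del Pia. The Gerards-Schrijver conjecture on the Edmonds-Johnson property is false. arXiv:2611.28580, 2026.

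[12] A. Del Pia, A. Musitelli, and G. Zambelli. On matrices with the Edmonds-Johnson property arising from bidirected graphs. *Journal of Combinatorial Theory, Series B*, 130:49–91, 2018.

[13] A. Del Pia and G. Zambelli. Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank. *SIAM Journal on Discrete Mathematics*, 23:1281–1296, 2009.

[14] J. Edmonds and E.L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[15] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[16] A.M.H. Gerards and A. Schrijver. Matrices with the Edmonds-Johnson property. *Combinatorica*, 6:365–379, 1986.

[17] A. Golynski and J.D. Horton. A polynomial time algorithm to find the minimum cycle basis of a regular matroid. In *Proceedings of SWAT 2002*, pages 200–209.

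[18] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[19] M. Nägele, R. Santiago, and R. Zenklusen. Congruency-constrained TU problems beyond the bimodular case. In *Proceedings of SODA 2022*.

[20] M. Nägele, B. Sudakov, and R. Zenklusen. Submodular minimization under congruency constraints. *Combinatorica*, 39:1351–1386, 2019.

[21] J. Oxley. *Matroid Theory.* Second edition, Oxford University Press, 2011.

[22] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[23] P.D. Seymour. Decomposition of regular matroids. *Journal of Combinatorial Theory, Series B*, 28:305–359, 1980.

[24] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[25] K. Truemper. Max-flow min-cut matroids: polynomial testing and polynomial algorithms for maximum flow and shortest routes. *Mathematics of Operations Research*, 12:72–96, 1987.

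[26] F.T. Tseng and K. Truemper. A decomposition of the matroids with the max-flow min-cut property. *Discrete Applied Mathematics*, 15:329–364, 1986.

[27] S.I. Veselov and A.J. Chirkov. Integer program with bimodular matrix. *Discrete Optimization*, 6:220–222, 2009.
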